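# A SHORT CONVERGENCE PROOF FOR MIXED VARIABLE PATTERN SEARCH

Claude

*Autonomous unpublished manuscript*

**Abstract.** Audet and Dennis showed that pattern search with categorical and bound constrained continuous variables produces a limit point satisfying several necessary conditions for local optimality. We give a short, self-contained proof under their assumptions: a compact level set, continuous differentiability in the continuous variables, and continuously varying sets of neighbors. Every stationarity assertion follows from one lemma. The hardest of them concerns the strong version of the algorithm and a neighbor that ties with the limit point in objective value. We reduce it to counting the steps taken before a poll makes little progress. This argument also removes two restrictions of the original proof: the limit points may lie on the boundary, and the poll directions may change during an extended poll.

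**Key words.** pattern search, categorical variables, extended poll, bound constraints, convergence analysis

**AMS subject classifications.** 65K05, 90C11, 90C56

## 1. Introduction

Torczon [14] proved that pattern search, applied to a continuously differentiable function with a compact level set, has a stationary limit point. Lewis and Torczon [11] added bound constraints. Audet and Dennis [4] then admitted categorical variables. Their generalized mixed variable pattern search (GMVP) algorithm examines a finite set of neighbors of the incumbent. From each neighbor of nearly equal value, it runs a descent in the continuous variables, called an extended poll.

The convergence theorem of [4] provides a stationary limit point $\hat x$ that is no worse than its neighbors. It also describes the limits of the extended polls. Its hardest part concerns a neighbor whose value equals $f(\hat x)$. If the extended polls always move to a best trial point, then the limits of their intermediate points are stationary, although polling need not have failed at any of these points. This is proved in [4] for limits in the interior of the box, with a basis that stays fixed during each extended poll.

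The analysis of failed polls was later streamlined by Audet and Dennis [5] and carried to more general mixed variable problems in [1], [2], and [6]. Lucidi, Piccialli, and Sciandrone [12] study a different mixed variable scheme, based on sufficient decrease. For the intermediate points of GMVP, the only proof we know is the original one [4, Lemmas 4.10 and 4.11, Theorem 4.12]. It establishes a uniform rate of decrease, compares the directions selected at different points, and derives a contradiction from six simultaneous conditions. It is related to the whole-sequence results for complete polling in [14] and [9].

Our main purpose is to replace that argument with the following observation. Suppose that an extended poll with mesh size $\Delta$ lowers $f$ by at most $\eta^2$ in total. Then at most $\eta/\Delta$ of its steps can gain more than $\eta\Delta$. When each step is a best one, every point of the path is therefore within $O(\eta)$ of a point where no trial step gains more than $\eta\Delta$. As $\eta$ and $\Delta$ tend to zero, such a point serves just as well as a failed poll. The hardest part of the theorem thus follows from the lemma already needed for the easiest part.

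We also shorten the rest of the proof. The preliminary upper bound on the mesh size [4, Lemma 4.1] is not needed, and interior and boundary points are treated together. These are smaller savings: the lattice argument remains Torczon's, and the treatment of neighbors and endpoints follows [4].

The counting argument has antecedents as well. Allowing a poll to gain $o(\Delta)$ is familiar from sufficient decrease methods [9], [13]. For such methods, passing from an arbitrary iterate to a nearby unsuccessful one appears in [10] and [7, Lemma 2.5]. Trading an excess $\eta^2$ in value for a slope $\eta$ at distance $O(\eta)$ is the idea of Ekeland's principle [8]. Here we apply these ideas inside a single extended poll, with a threshold that exists only in the proof. No result of these papers is assumed.

Section 2 states the optimality conditions, and section 3 describes the algorithm. Section 4 contains the whole proof. Section 5 gives an example.

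## 2. Mixed variables

Consider minimizing $f:\Omega\to\mathbb R$ over $\Omega=[\ell,u]\times\Omega^d$. Here $\Omega^d\subset\mathbb Z^{n^d}$, and $[\ell,u]\subset\mathbb R^{n^c}$ is a box whose bounds $\ell<u$ may be infinite. Points are written $x=(x^c,x^d)$, the norm is Euclidean, and $\nabla^c f$ is the gradient in $x^c$. We call $p\in\Omega$ *stationary* if

$$
(v-p^c)^T\nabla^c f(p)\ge 0\qquad\text{for all }v\in[\ell,u].
$$

When $p^c$ is interior to the box, this says that $\nabla^c f(p)=0$.

The user supplies a starting point $x_0\in\Omega$, a tolerance $\xi>0$, and for each $x\in\Omega$ a finite set of neighbors $\mathcal N(x)\subset\Omega$ containing $x$. We make the assumptions of [4] throughout.

* **(A1)** The set $L=\{x\in\Omega: f(x)\le f(x_0)+\xi\}$ is compact.
* **(A2)** For each $x^d$, the function $f(\cdot,x^d)$ is continuously differentiable on a neighborhood of $\{x^c:(x^c,x^d)\in L\}$.
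* **(A3)** If $x_k\to x$ in $\Omega$ and $y\in\mathcal N(x)$, then there are $y_k\in\mathcal N(x_k)$ with $y_k\to y$.

A convergent sequence in $\Omega$ has an eventually constant discrete part. Hence $f$ is continuous at every point of $L$.

We will obtain a limit point $\hat x$ of the iterates with the following properties, numbered as in [4]. In each of them, $\hat y$ is an arbitrary member of $\mathcal N(\hat x)$.

* **(2.1)** The point $\hat x$ is stationary.
* **(2.2)** $f(\hat x)\le f(\hat y)$.
* **(2.3)** If $f(\hat y)<f(\hat x)+\xi$, then there is a stationary point $\hat z$ with $\hat z^d=\hat y^d$ and $f(\hat x)\le f(\hat z)\le f(\hat y)$.
* **(2.4)** If $f(\hat y)=f(\hat x)$ and $\hat z\ne\hat y$, then there are infinitely many intermediate points $\bar y$, and all of them satisfy $f(\bar y)=f(\hat x)$.
* **(2.5)** If $f(\hat y)=f(\hat x)$ and the strong extended poll is used, then every intermediate point $\bar y$ is stationary.

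The point $\hat z$ and the intermediate points are limits of extended poll points. They are defined in section 4.2.

## 3. Pattern search methods

We recall the rules of the GMVP algorithm that the proof uses. Iteration $k$ begins with an incumbent $x_k\in\Omega$ and a mesh size $\Delta_k>0$.

**3.1. The mesh.** Fix a nonsingular real matrix $G$ of order $n^c$. The trial points of iteration $k$, including the neighbors that are examined, are required to lie in

$$
\mathcal M_k=\{x\in\Omega:\ x^c-x_k^c\in\Delta_kG\mathbb Z^{n^c}\}.
$$

The meshes of [4] are contained in this one when $G$ is their basis matrix.

**3.2. The poll set.** Let $\mathcal B$ be a finite family of finite subsets of $G\mathbb Z^{n^c}$. Each of them positively spans $\mathbb R^{n^c}$, meaning that every vector is a nonnegative combination of its elements. Let $\beta$ bound the lengths of all these directions. To poll around a center $p$ at iteration $k$, one selects $B_k(p)\in\mathcal B$ and looks for a value below $f(p)$ in

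$$
\mathcal N_k^c(p)=\{p+\Delta_k(b,0):\ b\in B_k(p)\}\cap\Omega.
$$

The selection obeys a *boundary rule* with a fixed tolerance $\varepsilon>0$. If a component of $p^c$ is within $\varepsilon$ of one of its bounds, then $B_k(p)$ must contain a positive multiple of each signed coordinate vector $\pm e_i$.

This rule is worded for the incumbent in [4, section 3.2] and applied to general centers in the proof of [4, Lemma 4.6]. We follow the latter reading, which is necessary. For instance, the directions $(2,-1)$, $(-1,2)$, $(-1,-1)$ give no feasible trial point at the corner of the nonnegative quadrant, whatever the gradient may be.

The algorithm also examines a finite set $\mathcal N_k$, which equals $\mathcal N(x_k)$ for all large $k$. Each $y\in\mathcal N_k$ with $f(x_k)\le f(y)\le f(x_k)+\xi$ starts an *extended poll*. This is a path $y=y^0,y^1,\dots,y^J$, with $J\ge0$, such that

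$$
y^{j+1}\in\mathcal N_k^c(y^j)\quad\text{and}\quad f(y^{j+1})<f(y^j)\qquad(0\le j<J).
$$

It continues until it finds a value below $f(x_k)$, or until no point of $\mathcal N_k^c(y^J)$ improves on the *endpoint* $y^J$. The path is finite, since its points are distinct members of the finite set $\mathcal M_k\cap L$. The extended poll is *strong* if each $y^{j+1}$ minimizes $f$ over $\mathcal N_k^c(y^j)$.

**3.3. The GMVP algorithm.** Fix a rational number $\tau>1$ and an integer $m_{\max}\ge1$. Iteration $k$ has three steps.

1. SEARCH. Examine finitely many points of $\mathcal M_k$, possibly none.
2. POLL. Unless a value below $f(x_k)$ has been found, examine $\mathcal N_k^c(x_k)$ and $\mathcal N_k$, and carry out the extended polls. This step may stop as soon as such a value is found.
3. UPDATE. If a point with value below $f(x_k)$ was found, then the iteration is *successful*. Take such a point as $x_{k+1}$ and choose an integer $m_k\in[0,m_{\max}]$. Otherwise the iteration is *unsuccessful*. Keep $x_{k+1}=x_k$ and choose an integer $m_k\in[-m_{\max},-1]$. In both cases, put $\Delta_{k+1}=\tau^{m_k}\Delta_k$.

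All iterates lie in $L$, and $\Delta_k=\Delta_0\tau^{r_k}$ for integers $r_k$ with $r_0=0$.

## 4. Proof of convergence

Following [5], we call an infinite set $K$ of unsuccessful iterations *refining* if, along $K$, the mesh sizes tend to zero and the iterates converge. We first show that such a set exists. We then prove (2.1)–(2.5) for the limit of every refining set.

**4.1. Behavior of the mesh size.** A large mesh size does no harm at an iteration that leaves the continuous variables unchanged. The lattice argument of [14] therefore needs no upper bound on $\{\Delta_k\}$.

**THEOREM 4.1.** *Under* (A1), *every run of the algorithm has a refining set.*

*Proof.* Suppose that $\{r_k\}$ is bounded below, and put $w_k=(\Delta_0G)^{-1}(x_k^c-x_0^c)$. The sequence $\{w_k\}$ is bounded, and

$$
w_{k+1}-w_k\in\tau^{r_k}\mathbb Z^{n^c}.
$$

When this difference is nonzero, its length is at least $\tau^{r_k}$. Hence only finitely many rational numbers $\tau^{r_k}$ occur in the nonzero differences. Let $q$ be a common denominator for them. Since $w_0=0$, the pairs $(qw_k,x_k^d)$ form a bounded sequence of integer vectors, and so $x_k$ takes finitely many values. Each success strictly lowers $f(x_k)$, so there are finitely many successes. But then $r_k\to-\infty$, a contradiction.

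Thus, for each integer $i\ge1$, there is a first $k$ with $r_{k+1}<-i$. That iteration is unsuccessful and has $r_k<m_{\max}-i$. The mesh sizes tend to zero along these iterations, and compactness of $L$ gives a subsequence on which the iterates converge. □

The rationality of $\tau$ is used only here. Audet [3] shows that this assumption cannot be dropped in general.

**4.2. The main results.** Define the *poll slope* at a center $p$ of iteration $k$ by

$$
s_k(p)=\max\left\{\frac{f(p)-f(v)}{\Delta_k}:\ v\in\{p\}\cup\mathcal N_k^c(p)\right\}.
$$

It is nonnegative, and it vanishes exactly when no poll point improves on $p$. The next lemma is the only step of the proof that uses derivatives.

**LEMMA 4.2.** *Assume* (A2). *Let $p_k$ be a poll center of iteration $k$, for $k$ in an infinite set along which $p_k\to p\in L$, $\Delta_k\to0$, and $s_k(p_k)\to0$. Then $p$ is stationary.*

*Proof.* Pass to a subsequence on which $p_k^d=p^d$ and $B_k(p_k)$ is a fixed set $B$. Call $b\in B$ *usable* if $p_k+\Delta_k(b,0)\in\Omega$ for all large $k$. For a usable $b$, the mean value theorem and (A2) give

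$$
b^T\nabla^c f(p)=\lim_k\frac{f(p_k+\Delta_k(b,0))-f(p_k)}{\Delta_k}\ \ge\ -\lim_k s_k(p_k)=0.
$$

It remains to write $v-p^c$, for a given $v\in[\ell,u]$, as a nonnegative combination of usable directions.

If $p^c$ is interior, then all of $B$ is usable, and $B$ is a positive spanning set. Otherwise, the boundary rule puts a positive multiple of each $\pm e_i$ in $B$. If $v_i>p_i^c$, then $p_i^c<u_i$, and so the multiple of $e_i$ is usable. If $v_i<p_i^c$, then $p_i^c>\ell_i$, and so the multiple of $-e_i$ is usable. These directions give the required combination. □

**THEOREM 4.3.** *Assume* (A1)–(A3), *and let $K$ be a refining set with limit $\hat x$.*

(a) *The point $\hat x$ is stationary, and $f(\hat x)\le f(\hat y)$ for all $\hat y\in\mathcal N(\hat x)$.*

*Now let $\hat y\in\mathcal N(\hat x)$ satisfy $f(\hat y)<f(\hat x)+\xi$, and let $y_k\in\mathcal N(x_k)$ be any sequence converging to $\hat y$ along $K$. For all large $k\in K$, an extended poll starts at $y_k$. Denote its path by $Y_k$ and its endpoint by $z_k$. Let $Y$, the set of intermediate points, consist of all limit points of sequences $p_k\in Y_k$, $k\in K$.*

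(b) *Every $\bar y\in Y$ satisfies $\bar y^d=\hat y^d$ and $f(\hat x)\le f(\bar y)\le f(\hat y)$.*

(c) *The sequence $\{z_k\}$ has a limit point. Every such limit point $\hat z$ belongs to $Y$ and is stationary.*

(d) *For every such $\hat z$ and every $\rho$ with $0<\rho<\|\hat z-\hat y\|$, the set $Y$ contains a point at distance $\rho$ from $\hat y$.*

*Proof.* We have $\hat x\in L$ and $f(x_k)\to f(\hat x)\le f(x_0)$ along $K$. Since $s_k(x_k)=0$ for $k\in K$, Lemma 4.2 shows that $\hat x$ is stationary.

The inequality in (a) needs proof only when $f(\hat y)<f(\hat x)+\xi$. Take such a neighbor and a sequence $y_k$ as in the statement, which exists by (A3). Then $\hat y\in L$, and so $f(y_k)\to f(\hat y)$. For large $k\in K$, it follows that $y_k\in\mathcal N_k$ and $f(y_k)\le f(x_k)+\xi$. Because the iteration is unsuccessful, the extended poll from $y_k$ is carried to its end, and

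$$
s_k(z_k)=0,\qquad f(x_k)\le f(p)\le f(y_k)\quad\text{for all }p\in Y_k. \tag{4.1}
$$

In particular, $Y_k\subset L$ and hence $Y\subset L$. The discrete part is constant on $Y_k$, so taking limits in (4.1) proves (b). Since $\hat y\in Y$, this also completes (a). Part (c) follows from compactness of $L$, the equality in (4.1), and Lemma 4.2.

For (d), pass to a subsequence with $z_k\to\hat z$. For large $k$ we have $\|y_k-\hat y\|<\rho<\|z_k-\hat y\|$. Let $p_k$ be the first point of $Y_k$ at distance at least $\rho$ from $\hat y$. Steps have length at most $\beta\Delta_k$, so

$$
\rho\le\|p_k-\hat y\|\le\rho+\beta\Delta_k.
$$

Any limit point of this bounded sequence has the required property. □

Part (a) gives (2.1) and (2.2). Parts (b) and (c) give (2.3), and parts (b) and (d) give (2.4).

**4.3. Stronger results.** In a strong extended poll, the step leaving a point $p$ lowers $f$ by exactly $\Delta_ks_k(p)$. This is all that is needed for (2.5).

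**THEOREM 4.4.** *In the setting of Theorem* 4.3, *suppose that $f(\hat y)=f(\hat x)$ and that the extended polls are strong. Then every $\bar y\in Y$ is stationary.*

*Proof.* Take $p_k\in Y_k$ converging to $\bar y$ along a subsequence of $K$, and put

$$
\eta_k=\sqrt{f(y_k)-f(x_k)}.
$$

Then $\eta_k\to0$. Follow the path from $p_k$ to the first point $q_k$, possibly $p_k$ itself, at which $s_k(q_k)\le\eta_k$. Such a point exists because $s_k(z_k)=0$. If this takes $N_k\ge1$ steps, then each of them lowers $f$ by more than $\Delta_k\eta_k$, and (4.1) gives

$$
N_k\Delta_k\eta_k<f(p_k)-f(q_k)\le\eta_k^2.
$$

Thus $N_k\Delta_k\le\eta_k$, which also holds when $N_k=0$. Consequently $\|q_k-p_k\|\le\beta\eta_k$. We now have $q_k\to\bar y\in L$ and $s_k(q_k)\to0$, so Lemma 4.2 applies. □

When $\bar y^c$ is interior, the conclusion is $\nabla^c f(\bar y)=0$, which is Theorem 4.12 of [4]. The proof above never compares the trial directions available at two different centers. For this reason it also covers boundary points, and it allows $B_k(p)$ to vary along the path subject only to the boundary rule.

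## 5. An example

The following variation on [4, section 5.1] illustrates both the boundary case of Theorem 4.4 and the role of the strong poll. Let $\Omega=[\ell_1,1]\times[-1,1]\times\{0,1\}$, where $\ell_1$ is either $0$ or $-1$, and let

$$
f(a,t,0)=a^2+t^2,\qquad f(a,t,1)=a^2+a(1-t).
$$

The neighbors of $(a,t,x^d)$ are $(a,t,0)$ and $(a,t,1)$. Take $G=I$, the single direction set $\{\pm2e_1,\pm e_2\}$, and $\xi=1$. Start at $x_0=(\tfrac14,0,0)$ with $\Delta_0=\tfrac14$. The mesh size is halved after a failure and kept after a success. The SEARCH step tries $(\Delta_k,0,0)$, and the extended poll moves along $e_2$ whenever that step is feasible and lowers $f$.

Suppose that $\Delta_k=\Delta$ and $x_k=(\Delta,0,0)$, as is the case for $k=0$. No poll point around $x_k$ has value below $f(x_k)=\Delta^2$. The neighbor $(\Delta,0,1)$ has value $\Delta^2+\Delta$ and starts the path

$$
(\Delta,j\Delta,1),\qquad j=0,1,\dots,1/\Delta.
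$$

Each step gains $\Delta^2$. The last point has value $\Delta^2$, and its feasible poll points have values in $\{\Delta^2,2\Delta^2,9\Delta^2\}$. The iteration is therefore unsuccessful. The next SEARCH step succeeds and restores the same configuration with $\Delta/2$ in place of $\Delta$.

In the limit, $\hat x=(0,0,0)$, $\hat y=(0,0,1)$, $\hat z=(0,1,1)$, and $Y=\{(0,t,1):0\le t\le1\}$. On $Y$ we have $f=0$ and $\nabla^c f=(1-t,0)$.

If $\ell_1=0$, then $e_2$ is the only feasible improving direction along the path, so the extended poll is strong. All of $Y$ is stationary, as Theorem 4.4 asserts. The segment lies on the boundary, and the gradient vanishes on it only at $\hat z$.

If $\ell_1=-1$, then the same path passes up a gain of $2\Delta(1-t)$ in the direction $-2e_1$. The extended poll is no longer strong, and $\hat z$ is the only stationary point of $Y$.
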